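# THE HARTMAN–STAMPACCHIA THEOREM FOR GENERALIZED POLYNOMIAL VARIATIONAL INEQUALITIES: NECESSARY AND SUFFICIENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the polynomial maps $G$ for which the generalized polynomial variational inequality GPVI$(F,G,K)$ is solvable for every polynomial $F$ and every nonempty compact convex $K$. They are exactly the proper maps of nonzero topological degree. For a fixed closed convex semialgebraic set $K$, we characterize solvability for all coercive polynomial $F$, provided that $\dim G^{-1}(K)\le\dim K$. This bound is automatic when $K$ has interior points. The proof rests on a polynomial version of Hopf's extension theorem for unbounded semialgebraic sets. The bound is sharp: with one extra dimension, the problem can be solvable for every polynomial $F$ and unsolvable for an analytic one. With no dimension bound, solvability for every polynomial $F$ is undecidable, even for quadratic $G$ and a tetrahedron $K$.

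**Key words:** *generalized polynomial variational inequality, Hartman–Stampacchia theorem, topological degree, semialgebraic set, undecidability*

**Mathematics Subject Classification:** *90C33, 14P10, 55M25*

## 1 Introduction

The existence theory of variational inequalities begins with the theorem of Hartman and Stampacchia [11]. The variational inequality of a continuous map over a nonempty compact convex subset of $\mathbb R^n$ is solvable, and the same holds over a closed convex set if the map is coercive.

Given polynomial maps $F,G:\mathbb R^n\to\mathbb R^n$ and a nonempty closed convex set $K\subset\mathbb R^n$, the problem GPVI$(F,G,K)$ asks for a point $x$ with
$$G(x)\in K\quad\text{and}\quad\langle F(x),y-G(x)\rangle\ge0\quad\forall y\in K .$$
The choice $G=I$ gives the polynomial variational inequality, and a cone $K$ gives the generalized polynomial complementarity problem. For continuous maps the problem goes back to Noor [16] and is written GVI$(F,G,K)$.

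For which $G$ does the Hartman–Stampacchia theorem survive? Existence results for the GVI and the GPVI usually assume that $G$ is injective, as in Pang and Yao [17] and [19, Proposition 4.9], or impose conditions on leading terms [13, 19, 22, 23]; see [10] for $G=I$. Nghi, Tam and Tuan-Anh [15] raised the need for a Hartman–Stampacchia theorem without injectivity. They proved one for compact $K$ when all Z-eigenvalues of the leading tensor of $G$ are positive [15, Theorem 3.11]. All these conditions are sufficient ones.

In this paper we obtain conditions that are also necessary.

1. The theorem holds for all polynomial $F$ and all nonempty compact convex $K$ if and only if $G$ is proper and has nonzero degree (Theorem 3.10).
2. Let $K$ be semialgebraic with $\dim G^{-1}(K)\le\dim K$. Solvability for all coercive polynomial $F$ is equivalent to solvability for all coercive continuous $F$, and to a cohomological condition (Theorem 3.9). If $\operatorname{int}K\ne\emptyset$, the condition says that $G$ is proper, with nonzero degree, on the closure of some component of $G^{-1}(\operatorname{int}K)$.
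3. When $\dim G^{-1}(K)=\dim K+1$, the theorem can be true for polynomial $F$ and false for analytic $F$ (Theorem 3.15). For unrestricted dimensions, no algorithm decides whether it is true (Theorem 3.16).

The sufficiency proofs are standard homotopy arguments. For continuous maps, converses of a similar kind are known from the theories of universal maps [12] and zero-epi maps [9]. The difficulty here is that $G^{-1}(K)$ may be unbounded, so Weierstrass approximation cannot turn a continuous counterexample into a polynomial one. Theorem 3.15 shows that this obstacle is real, and Theorem 3.5 overcomes it under the dimension bound.

The closest relatives of Theorem 3.5 known to us concern zero-cycles and Euler classes of smooth real affine varieties, where only compact components contribute [2, 5]. We need a relative statement for singular semialgebraic sets, with the direction of the map controlled on an unbounded subset. Theorem 3.15 combines Mostowski's non-separation phenomenon [14] with the representation of degrees by signs of polynomials, as in [18]. Theorem 3.16 follows the use of [4] by Franek and Krčál [8] for robust systems of equations.

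Section 2 collects the tools. Subsection 3.1 introduces the condition, and Subsection 3.2 proves the extension theorem. The characterizations are in Subsection 3.3. Subsection 3.4 treats excess dimension.

## 2 Preliminaries

Let $B_r$ be the closed ball of radius $r$ about $0$, and put $K_r:=K\cap B_r$. The solution set $\mathrm{SOL}(F,G,K)$ is the zero set of $G-P_K(G-F)$, where $P_K$ is the metric projection (see [7]).

We call $F$ *coercive* (with respect to $G$ on $K$) if there are $y_0\in K$ and $r_0>0$ such that
$$\langle F(x),G(x)-y_0\rangle>0\quad\text{whenever } G(x)\in K,\ \|G(x)\|\ge r_0 .$$
If $K$ is compact, every $F$ is coercive. For coercive $F$,
$$\mathrm{SOL}(F,G,K_r)\subset \mathrm{SOL}(F,G,K)\quad\text{for } r>\max\{r_0,\|y_0\|\}.\tag{2.1}$$
Indeed, testing a solution over $K_r$ with $y_0$ gives $\|G(x)\|<r_0$, and the inequality extends to $K$ by convexity.

For dimension, stratification and curve selection in semialgebraic geometry we refer to [3]. Put $\theta(x):=2+\|x\|^2$.

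**Proposition 2.1** ([3, Proposition 2.6.2]). *Let $f$ be a continuous semialgebraic function on a closed semialgebraic set, and let $\varepsilon>0$. Then $|f|\le\varepsilon\theta^M$ for all large $M$.*

Let $0<\eta<\pi/2$. Two maps into $\mathbb R^k$ are *$\eta$-close* on a set if, at each of its points, they either both vanish or are both nonzero and form an angle of at most $\eta$. This holds for $\Psi$ and $\Psi'$ wherever $\|\Psi'-\lambda\Psi\|\le\lambda\|\Psi\|\sin\eta$ for some $\lambda>0$.

Cohomology is singular, with integer coefficients. Fix a generator $\omega$ of $H^k(\mathbb R^k,\mathbb R^k\setminus\{0\})$. For a continuous map $\Psi:X\to\mathbb R^k$ with no zeros on $A\subset X$, put
$$o(\Psi;X,A):=\Psi^*\omega\in H^k(X,A).$$
This class is unchanged by homotopies with no zeros on $A$. It vanishes if $\Psi$ has no zeros on $X$.

**Proposition 2.2** (Hopf; see [20, Section 8.1]). *Let $(X,A)$ be a finite CW pair with $\dim X\le k$, where $k\ge2$. If $o(\Psi;X,A)=0$, then $\Psi|_A$ extends to a continuous map $X\to\mathbb R^k\setminus\{0\}$.*

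Now let $A\subset X\subset\mathbb R^N$ be closed semialgebraic sets with $\dim X\le k$. Regard $X^+:=X\cup\{\infty\}$ as a subset of $S^N$ by stereographic projection. Triangulate it semialgebraically so that $\infty$ is a vertex and $A\cup\{\infty\}$ is a subcomplex [3, Theorem 9.2.1]. We call the open simplices other than $\{\infty\}$ *cells*, and we orient them.

A cell is unbounded exactly when $\infty$ is one of its vertices. Let $X_0$ be the union of the bounded cells and $A_0:=A\cap X_0$. Pushing away from $\infty$ deformation retracts $(X,A)$ onto $(X_0,A_0)$.

Let $\Psi:\mathbb R^N\to\mathbb R^k$ be a polynomial map with no zeros on $A$. We call $\Psi$ *generic* if it has finitely many zeros on $X$, all in $k$-cells. In that case $d_\Psi(\sigma)$ denotes the sum of its local degrees in the $k$-cell $\sigma$. The restriction of $d_\Psi$ to the bounded cells is the usual obstruction cocycle, and it represents $o(\Psi;X,A)$ in $H^k(X_0,A_0)$.

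Every such $\Psi$ is $\eta$-close on $A$ to a generic map. To see this, choose $M$ with $\theta^M\|\Psi\|\ge1$ on $A$. Since $\dim X\le k$, the map $\theta^M\Psi-v$ is generic for almost every $v$ with $\|v\|<\sin\eta$.

**Proposition 2.3** ([4, Theorem 1.1(a)]). *There is a triangulated $2$-sphere $\Sigma$ for which the following problem is undecidable: given finite simplicial complexes $B\subset Y$ and a simplicial map $\psi:B\to\Sigma$, decide whether $\psi$ extends continuously to $Y$.*

## 3 Main existence results

Throughout this section $G$ is polynomial. If $K$ is a point, the problem is just $G(x)\in K$, so we assume $k:=\dim K\ge1$ when $K$ is fixed.

### 3.1 An essentiality condition

Translate $G$ and $K$ by a common vector, and apply a common rotation to $F$, $G$ and $K$. In this way we may assume that $K\subset\mathbb R^k=\mathbb R^k\times\{0\}$ and that $0$ lies in the relative interior $\operatorname{ri}K$. Only the first $k$ components of $F$ then matter. Put
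$$X:=G^{-1}(K),\qquad A_r:=\{x\in X: G(x)\notin\operatorname{ri}K_r\}.$$
On $X$ the map $G$ takes values in $\mathbb R^k$, and it has no zeros on $A_r$.

**Definition 3.1.** The pair $(G,K)$ is *essential* if $o(G;X,A_r)\ne0$ in $H^k(X,A_r)$ for every $r>0$.

Suppose that $\operatorname{int}K\ne\emptyset$. A *sheet* is a connected component $U$ of $G^{-1}(\operatorname{int}K)$. It is *proper* if $U\cap G^{-1}(B_r)$ is bounded for every $r$. In that case $G:U\to\operatorname{int}K$ is a proper map, and its degree is called the *degree of the sheet*. For compact $K$, the proper sheets are the bounded ones.

**Lemma 3.2.** *Let $A\subset X\subset\mathbb R^N$ be closed semialgebraic sets such that $\dim X\le k$ and $X\setminus A$ is an oriented $k$-manifold. Let $\Psi:\mathbb R^N\to\mathbb R^k$ be polynomial with no zeros on $A$. Then $o(\Psi;X,A)=0$ if and only if $\deg(\Psi,U,0)=0$ for every bounded component $U$ of $X\setminus A$.*

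*Proof.* We may assume that $\Psi$ is generic. Give the $k$-cells outside $A$ the orientation of the manifold. The group $H^k(X_0,A_0)$ is the free abelian group on these cells, modulo the unbounded ones and the coboundaries of the $(k-1)$-cells outside $A$.

Each such coboundary is the difference of two adjacent $k$-cells. Any two $k$-cells in one component are joined by a chain of adjacent ones. A component is unbounded exactly when it contains an unbounded $k$-cell. Hence summation over components identifies the group with $\bigoplus_{U\text{ bounded}}\mathbb Z$, and it sends $d_\Psi$ to $(\deg(\Psi,U,0))_U$. □

**Proposition 3.3.** *Let $K$ be closed, convex and semialgebraic, with $\operatorname{int}K\ne\emptyset$. Then $(G,K)$ is essential if and only if there is a proper sheet of nonzero degree.*

*Proof.* By Lemma 3.2, essentiality means that for every $r$ the set $\Omega_r:=G^{-1}(\operatorname{int}K_r)$ has a bounded component on which $G$ has nonzero degree at $0$.

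Let $U$ be a proper sheet of nonzero degree. Then $U\cap\Omega_r$ is a finite union of bounded components of $\Omega_r$, and their degrees add up to the degree of $U$. So the pair is essential.

Suppose that there is no such sheet. There are finitely many sheets, and $G^{-1}(0)$ has finitely many components. In each sheet $U$ choose a compact connected set $L_U$ that meets every component of $U\cap G^{-1}(0)$. If $U$ is not proper, some $U\cap\Omega_s$ has an unbounded component, and we require $L_U$ to meet it as well.

For large $r$, each $L_U$ lies in a component $U_r$ of $\Omega_r$, which contains $U\cap G^{-1}(0)$. If $U$ is not proper, then $U_r$ is unbounded. If $U$ is proper, then $U_r$ has degree zero. The remaining components of $\Omega_r$ contain no zero of $G$. Thus the pair is not essential. □

For rational data this criterion is decidable. The sheets can be computed [1], properness is a first-order statement, and the degree is a sum of Jacobian signs over a regular value.

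**Example 3.4.** Let $K=\mathbb R^2_+$ and $G(x)=(x_1^2-1,\ x_1x_2)$. This map is not injective, surjective or proper, and its leading term vanishes at $(0,1)$. Nevertheless, $\{x_1>1,\ x_2>0\}$ is a proper sheet of degree one, so $(G,K)$ is essential.

### 3.2 A polynomial extension theorem

**Theorem 3.5.** *Let $A\subset X\subset\mathbb R^N$ be closed semialgebraic sets with $\dim X\le k$, where $k\ge1$. Let $\Psi:\mathbb R^N\to\mathbb R^k$ be a polynomial map with no zeros on $A$. Then $o(\Psi;X,A)=0$ if and only if there is a polynomial map $F:\mathbb R^N\to\mathbb R^k$ such that*
$$F\ne0\ \text{ on } X\qquad\text{and}\qquad\langle F,\Psi\rangle>0\ \text{ on } A .$$

The proof uses three lemmas. The first handles changes on compact sets. The other two bring in a single zero from infinity along one chosen end of an algebraic curve, without creating zeros along its other ends.

**Lemma 3.6.** *Let $X\subset\mathbb R^N$ be closed and semialgebraic. Let $\varphi:X\to\mathbb R^k\setminus\{0\}$ be continuous and equal to a polynomial map $\Psi$ outside a compact set. Then, for every $\eta$, some polynomial map is $\eta$-close to $\varphi$ on $X$.*

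*Proof.* By Proposition 2.1 and compactness, $\theta^M\|\varphi\|\ge1$ on $X$ for some $M$. The map $\theta^M(\varphi-\Psi)$ extends continuously to $X^+\subset S^N$. By the Weierstrass theorem in $\mathbb R^{N+1}$, it is uniformly within $\sin\eta$ of a map $Q/(1+\|x\|^2)^j$ with $Q$ polynomial. The map $(1+\|x\|^2)^j\theta^M\Psi+Q$ has the required property. □

By a *half-branch* we mean an analytic semialgebraic arc $\gamma:[0,\infty)\to\mathbb R^N$ such that $\gamma'\ne0$ and $\|\gamma\|$ increases strictly to $\infty$. Every unbounded semialgebraic set contains one. Its Zariski closure is an irreducible real algebraic curve.

**Lemma 3.7.** *Let $\gamma$ be a half-branch with Zariski closure $C$, and let $S$ be a closed semialgebraic set disjoint from $\gamma((0,\infty))$. There are $T>0$ and a polynomial $h$, positive on $S$, such that*
$$C\cap\{h\le0\}=\gamma([T,\infty)),\qquad C\cap\{h=0\}=\{\gamma(T)\},\qquad (h\circ\gamma)'(T)<0 .$$

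*Proof.* Let $\widetilde C$ be the nonsingular projective model of $C$. Let $P_1,\dots,P_m$ be its real points at which some coordinate function has a pole. Outside a compact set, $C$ is identified with the union of punctured real neighborhoods of these points. The tail of $\gamma$ is one of the two sides of one of them, say $P_1$.

Weak approximation [21, Theorem 1.3.1] allows us to prescribe a rational function to finite order at finitely many points. So there is $a/b\in\mathbb R(C)$, with $a,b$ polynomials, which has a simple zero at $P_1$, is positive on the side of $\gamma$, and equals $-1$ at $P_2,\dots,P_m$. Outside a compact set, $ab$ is therefore positive on $\gamma$ and negative on the rest of $C$.

For large $L$, the polynomial $p_1:=\theta^Lab$ tends to $+\infty$ along $\gamma$. Choose $T_1>0$ with $(p_1\circ\gamma)'>0$ on $[T_1,\infty)$. The function $p_1$ is bounded above on $C\setminus\gamma([T_1,\infty))$. Choose $T>T_1$ such that $p_1(\gamma(T))$ exceeds this bound, and put $p:=p_1-p_1(\gamma(T))$. Then $-p$ has the three displayed properties.

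Let $\rho\ge0$ be a polynomial with zero set $C$. It is positive on the closed set $S\cap\{p\ge0\}$, so $p/\rho<\theta^M$ there for some $M$. The polynomial $h:=\theta^M\rho-p$ is positive on $S$ and equals $-p$ on $C$. □

**Lemma 3.8.** *Let $k\ge2$, let $(X,A)$ be triangulated as in Section 2, and let $\Psi$ be generic. Let $\sigma$ be an unbounded $k$-cell outside $A$, and let $s\in\{1,-1\}$. For every $\eta$ there is a generic polynomial map $\Psi'$, which is $\eta$-close to $\Psi$ on $X\setminus\sigma$, such that $d_{\Psi'}(\sigma)=d_\Psi(\sigma)+s$ and $d_{\Psi'}=d_\Psi$ on the other $k$-cells.*

*Proof.* The cell $\sigma$ is open in $X$. It has a dense open semialgebraic subset $\sigma'$ that is a smooth $k$-dimensional submanifold. Choose $R$ such that all zeros of $\Psi$ on $X$ lie in $\operatorname{int}B_R$, and take a half-branch $\gamma$ in $\sigma'\setminus B_R$. After passing to a tail and rotating $\mathbb R^k$, we may assume that the last component $\Psi_k$ is positive on $\gamma$.

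Let $C$ be the Zariski closure of $\gamma$, and fix generators of its ideal. At all but finitely many points of $\gamma$, the common kernel of their differentials is the tangent line of $\gamma$. After passing to a further tail, some $k-1$ generators $u=(u_1,\dots,u_{k-1})$ have independent differentials on the tangent spaces of $\sigma'$ along $\gamma$.

By the implicit function theorem, $X\cap\{u=0\}$ coincides with $\gamma$ near each point of $\gamma((0,\infty))$. Hence the closure $E$ of $(X\cap\{u=0\})\setminus C$ misses $\gamma((0,\infty))$. The set
$$W:=(\sigma'\cap\{\Psi_k>0\})\setminus(E\cup B_R)$$
is semialgebraic and open in $X$. It contains $\gamma((0,\infty))$, and $W\cap\{u=0\}\subset C$.

Apply Lemma 3.7 with $S=X\setminus W$, and put
$$\Psi':=\theta^Mh\,\Psi+\|\Psi\|^2(u,0).$$
For large $M$, Proposition 2.1 gives $\|\Psi\|\|u\|/h\le\theta^M\sin\eta$ on $X\setminus W$. So $\Psi'$ is $\eta$-close to $\Psi$ there. Since $X\setminus W\supset X\cap B_R$, the two maps have the same zeros in $X\setminus W$, with the same local degrees.

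At a zero of $\Psi'$ in $W$, the last component forces $h=0$, and then $u=0$. Thus the only zero in $W$ is $\gamma(T)$. At that point
$$d\Psi'=\theta^M\Psi\,dh+\|\Psi\|^2(du,0).$$
On the tangent space of $\sigma'$, its determinant is a positive multiple of $\det(du,dh)$. This is nonzero because $(h\circ\gamma)'(T)\ne0$. Replacing $u_1$ by $-u_1$ if necessary makes the local degree equal to $s$. □

*Proof of Theorem 3.5.* If $F$ exists, the linear homotopy gives $o(\Psi;X,A)=o(F;X,A)=0$. Conversely, assume that the class vanishes.

*Case 1: $k\ge2$.* Fix $\eta<\pi/6$, and choose a generic map $\Psi_0$ that is $\eta$-close to $\Psi$ on $A$. There is an integer $(k-1)$-cochain $b$ of $(X_0,A_0)$ with $d_{\Psi_0}=\delta b$ on the bounded $k$-cells. Extend $b$ by zero to the unbounded cells.

Now $d_{\Psi_0}-\delta b$ is supported on unbounded $k$-cells outside $A$. Apply Lemma 3.8 finitely many times, with angles whose sum is at most $\eta$. We obtain a generic polynomial map $\Psi_1$, which is $\eta$-close to $\Psi_0$ on $A$, such that
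$$d_{\Psi_1}=\delta b\quad\text{on all $k$-cells.}\tag{3.1}$$

Let $\beta:X\to[0,1)$ be the barycentric coordinate of the vertex $\infty$. Choose $c\in(0,1)$ such that $\Psi_1$ has no zeros on $\{\beta\ge c\}$. Put
$$X':=\{\beta\le c\},\qquad A':=(A\cap X')\cup\{\beta=c\}.$$
This is a finite CW pair. Its relative cells are the truncations of the cells outside $A$, with the same incidence numbers. Hence (3.1) says that $o(\Psi_1;X',A')=0$.

By Proposition 2.2, $\Psi_1|_{A'}$ extends to $X'$ without zeros. Glue this extension to $\Psi_1$ on $\{\beta\ge c\}$. The result is a continuous map $\varphi:X\to\mathbb R^k\setminus\{0\}$ that equals $\Psi_1$ on $A$ and outside a compact set. Lemma 3.6 gives a polynomial map $F$ that is $\eta$-close to $\varphi$ on $X$. It has no zeros on $X$, and on $A$ its angle with $\Psi$ is at most $3\eta<\pi/2$.

*Case 2: $k=1$.* By the exact sequence of the pair, the vanishing of the class means that $\operatorname{sign}\Psi|_A$ extends to a locally constant function $\tau:X\to\{1,-1\}$.

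For each unbounded $1$-cell $\sigma$, Lemma 3.7 gives a polynomial $h_\sigma$ that is positive on $X\setminus\sigma$ and negative far out on $\sigma$. Let $\Psi_1$ be the product of the $h_\sigma$ over those cells on which $\tau=-1$. It has sign $\tau$ outside a compact subset of $X$.

Take a continuous function $\chi\ge0$ with compact support that is positive on this compact subset. Lemma 3.6, applied to $\tau(|\Psi_1|+\chi)$, gives a polynomial with sign $\tau$ on $X$. □

### 3.3 Existence under the essentiality condition and applications

The next theorem is the main result.

**Theorem 3.9.** *Let $K\subset\mathbb R^n$ be a closed convex semialgebraic set of dimension $k\ge1$, and assume that $\dim G^{-1}(K)\le k$. The following are equivalent:*

(i) *GPVI$(F,G,K)$ has a solution for every coercive polynomial map $F$;*

(ii) *GVI$(F,G,K)$ has a solution for every coercive continuous map $F$;*

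(iii) *$(G,K)$ is essential.*

*If $\operatorname{int}K\ne\emptyset$, the dimension assumption holds for every $G$, and these statements are also equivalent to:*

(iv) *there is a proper sheet of nonzero degree.*

*Proof.* The implication (ii) ⇒ (i) is trivial, and (iii) ⇔ (iv) is Proposition 3.3.

(iii) ⇒ (ii). Let $F$ be continuous and coercive, and take $r$ as in (2.1). Consider the maps
$$\Phi_t:=G-tP_{K_r}(G-F):X\to\mathbb R^k,\qquad 0\le t\le1.\tag{3.2}$$
For $t<1$ we have $tK_r\subset\operatorname{ri}K_r$, so $\Phi_t$ has no zeros on $A_r$. If $\Phi_1$ had no zeros on $X$, then $o(G;X,A_r)=o(\Phi_1;X,A_r)=0$, contrary to (iii). So $\Phi_1$ has a zero, which is a solution by (2.1).

(i) ⇒ (iii). Suppose that $o(G;X,A_r)=0$ for some $r$. Theorem 3.5 gives a polynomial map $F:\mathbb R^n\to\mathbb R^k\subset\mathbb R^n$ such that
$$F\ne0\ \text{ on } X,\qquad\langle F,G\rangle>0\ \text{ on } A_r.\tag{3.3}$$
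This map is coercive, with $y_0=0$ and $r_0=r$. Let $x$ be a solution. Testing with $y=0$ shows that $x\notin A_r$. Then $G(x)\in\operatorname{ri}K$, which forces $F(x)=0$, a contradiction. So (i) fails. □

We now let $K$ vary. The sets in the next theorem need not be semialgebraic, and no dimension bound is imposed.

**Theorem 3.10.** *For a polynomial map $G:\mathbb R^n\to\mathbb R^n$, the following are equivalent:*

(i) *GPVI$(F,G,K)$ has a solution for every polynomial $F$ and every nonempty compact convex $K$;*

(ii) *GVI$(F,G,K)$ has a solution for every nonempty closed convex $K$ and every coercive continuous $F$;*

(iii) *$\|G(x)\|\to\infty$ as $\|x\|\to\infty$, and the topological degree of $G$ is nonzero.*

*If they fail, there are $r>0$ and a single polynomial map $F$ such that $\mathrm{SOL}(F,G,K)=\emptyset$ for every closed convex set $K\supset B_r$.*

*Proof.* Assume (iii), and take $r$ as in (2.1). The map $G-P_{K_r}(G-F)$ is a bounded perturbation of $G$, so it has nonzero degree on large balls. It therefore has a zero, which proves (ii). Clearly (ii) implies (i).

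Suppose that (iii) fails. The only sheet over $\mathbb R^n$ is $\mathbb R^n$ itself, so $(G,\mathbb R^n)$ is not essential. As in (3.3), there are $r>0$ and a polynomial map $F$ with
$$F\ne0\ \text{ on }\mathbb R^n,\qquad \langle F(x),G(x)\rangle>0\ \text{ if }\|G(x)\|\ge r.\tag{3.4}$$
Let $K\supset B_r$. A solution with $\|G(x)\|<r$ would be a zero of $F$. A solution with $\|G(x)\|\ge r$ is excluded by testing with $y=0$. □

**Example 3.11.** Let $G(x)=\big(x_1^2+(x_1x_2-1)^2\big)x$ on $\mathbb R^2$. This map is surjective, satisfies $\langle G(x),x\rangle>0$ for $x\ne0$, and has degree one at $0$ on every ball about the origin. However, $G(1/t,t)\to0$ as $t\to\infty$. So some polynomial $F$ makes the problem unsolvable over all large balls.

The necessity of properness depends on $G$ being polynomial. The function $G(x)=x\sin x$ has a continuous right inverse over every compact interval, so it satisfies the conclusion of (i).

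We can now identify the exact condition on the leading term. Let $G^\infty(x)=\mathcal Bx^{l-1}$ be the homogeneous map defined by a tensor $\mathcal B$ of order $l\ge2$.

**Corollary 3.12.** *Fix a compact convex set $K$ with $\operatorname{int}K\ne\emptyset$. The problem GPVI$(F,G^\infty+\widetilde G,K)$ is solvable for all polynomial $F$ and all polynomial $\widetilde G$ of degree less than $l-1$ if and only if $G^\infty$ vanishes only at $0$ and has nonzero topological degree.*

*Proof.* Under this condition, $G^\infty+\widetilde G$ is proper and has the same topological degree as $G^\infty$. So Theorem 3.10 applies.

Otherwise, take $F$ and $r$ as in (3.4) for $G^\infty$. Choose $b$, $\varepsilon>0$ and $\lambda>0$ with $b+B_\varepsilon\subset K$ and $\lambda^{l-1}\varepsilon=r$. The map $x\mapsto F(\lambda x)$ has no zeros, and $\langle F(\lambda x),G^\infty(x)\rangle>0$ when $\|G^\infty(x)\|\ge\varepsilon$. Hence GPVI$(F(\lambda\,\cdot),G^\infty+b,K)$ has no solution. □

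**Remark 3.13.** The hypothesis of [15, Theorem 3.11] says that $G^\infty(x)+\rho x\ne0$ for $\|x\|=1$ and $\rho\ge0$. It forces the topological degree to be one. It therefore never holds for odd $l$, since even maps have even topological degree. Corollary 3.12 also covers, for example, $z\mapsto z^2$ on $\mathbb C=\mathbb R^2$.

The sheets also determine where solutions must lie.

**Corollary 3.14.** *Let $K$ be compact, convex and semialgebraic, with $\operatorname{int}K\ne\emptyset$. Let $Z\subset\mathbb R^n$ be a real algebraic set. Then $Z\cap G^{-1}(K)=\mathrm{SOL}(F,G,K)$ for some polynomial map $F$ if and only if $Z$ meets the closure of every bounded sheet of nonzero degree.*

*Proof.* Assume $0\in\operatorname{int}K$. For large $r$ we have $K_r=K$ and $A_r=A:=G^{-1}(\partial K)$. The boundary of a sheet lies in $A$. So the homotopy (3.2) produces a solution in the closure of each bounded sheet of nonzero degree. This proves necessity.

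For the converse, write $Z=\{q=0\}$ and put
$$X':=\{(x,t):x\in X,\ tq(x)=1\},\qquad A':=\{(x,t)\in X':x\in A\}.$$
A bounded component of $X'\setminus A'$ projects onto a bounded component of $G^{-1}(\operatorname{int}K)\setminus Z$ whose closure misses $Z$. Such a component is a sheet, and it has degree zero by assumption.

By Lemma 3.2 and Theorem 3.5, there is a polynomial map $F'(x,t)$ with no zeros on $X'$ and with $\langle F',G\rangle>0$ on $A'$. For large $M$, the map $F(x):=q(x)^{2M}F'(x,1/q(x))$ is polynomial and vanishes on $Z$. Every point of $Z\cap X$ is then a solution. The argument after (3.3) excludes all other points. □

### 3.4 The case where $\dim G^{-1}(K)>\dim K$

Under the dimension bound, solvability for all polynomial $F$ always has a topological cause. One extra dimension allows a purely algebraic cause.

**Theorem 3.15.** *Let $K\subset\mathbb R^n$ be a compact convex set of dimension $k$, with $1\le k\le n-4$. There is a polynomial map $G$ with $\dim G^{-1}(K)=k+1$ such that:*

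(i) *GPVI$(F,G,K)$ has a solution for every polynomial map $F$;*

(ii) *GVI$(F,G,K)$ has no solution for some analytic semialgebraic map $F$.*

*Proof.* It suffices to treat $n=k+4$, since we can append new variables $z$ and the components $z$ to $G$. Assume that $B_\varepsilon\subset K\subset B_R$ in $\mathbb R^k$, and fix a unit vector $e\in\mathbb R^k$.

The set $\{p\in S^2:p_1p_2\ne0\}$ has four components $Q_1,\dots,Q_4$, where $Q_1=\{p_1>0,\ p_2>0\}$. Choose continuous functions $\chi_j:S^2\to[0,1]$ with compact support in $Q_j$ and maximum $1$. Let $a$ and $b$ be polynomials that approximate
$$\varepsilon/2+2R\chi_1\qquad\text{and}\qquad 2R(\chi_2+\chi_3+\chi_4)$$
within $\varepsilon/8$ on $S^2$. They have the following properties:

(a) $|a|+|b|<\varepsilon$ near the pole $(0,0,1)$;

(b) $a-|b|>0$ on $Q_1$, and $a-|b|>R$ somewhere on $Q_1$;

(c) for $j\ge2$, $b+\varepsilon-|a|>0$ on $Q_j$, and $b-|a|>R$ somewhere on $Q_j$.

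For $x=(y,p,t)\in\mathbb R^k\times\mathbb R^3\times\mathbb R$, put $g:=a(p)y+b(p)e$ and
$$G(x):=\big(g,\ \|y\|^2-1,\ \|p\|^2-1,\ tp_1p_2-1,\ 0\big).$$
Let $W:=\{(p,t):p\in S^2,\ tp_1p_2=1\}$, which we identify with $Q_1\cup\dots\cup Q_4$. Then $G^{-1}(K)\subset S^{k-1}\times W$. By (a), it has dimension $k+1$.

(ii) The functions $s_i:=p_i/\sqrt{p_i^2+(tp_1p_2-1)^2}$, $i=1,2$, are analytic and semialgebraic on $\mathbb R^n$. Put
$$c:=-\varepsilon\Big(1-\tfrac14(1+s_1)(1+s_2)\Big)e,\qquad F:=(g-c,0).$$
Over $Q_1$ we have $c=0$, and over the other $Q_j$ we have $c=-\varepsilon e$. Both points lie in $K$. Testing a solution with $c$ gives $g=c$, which is impossible by (b) and (c).

(i) Suppose that a polynomial map $F$ gives no solution, and let $f$ consist of its first $k$ components. Then $\Phi:=g-P_K(g-f)$ has no zeros on $S^{k-1}\times W$. For $w\in W$, let $d(w)$ be the degree at $0$ of $\Phi(\cdot,w)$ on the open unit ball of $\mathbb R^k$. This function is constant on each $Q_j$.

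At the points singled out in (b) and (c), we have $\|g\|>R$ on the unit sphere, so $\Phi$ has the same degree as $g$. Therefore
$$d=1\ \text{ on } Q_1,\qquad d=0\ \text{ on } Q_2\cup Q_3\cup Q_4.\tag{3.5}$$

Let $W_0$ be the part of $W$ over a small open cap about the pole on which (a) holds. On $S^{k-1}\times W_0$ we have $g\in K$, so the projection inequality gives $\langle f,\Phi\rangle\ge\|\Phi\|^2>0$. Hence $f(\cdot,w)$ also has degree $d(w)$ for $w\in W_0$.

We next express the parity of this degree by the sign of a polynomial. Let $D$ exceed the polynomial degree of $f$, and consider the system
$$y_i^D+\lambda f_i(y,w)=0,\qquad i=1,\dots,k.\tag{3.6}$$
The quotient of $\mathbb R[\lambda,w][y]$ by these equations is a free $\mathbb R[\lambda,w]$-module, with basis the monomials $y^\alpha$ having all $\alpha_i<D$. Let $\Delta(\lambda,w)$ be the determinant of multiplication by $y_1^2+\dots+y_k^2-1$ on this module. It is a polynomial. By Stickelberger's theorem [6, Chapter 4, §2],
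$$\Delta(\lambda,w)=\prod_\zeta(\zeta_1^2+\dots+\zeta_k^2-1),$$
where $\zeta$ runs over the complex solutions of (3.6), counted with multiplicity. In particular, $\Delta(0,w)=\pm1$.

Suppose that $\Delta(\lambda,w)\ne0$. Conjugate pairs of solutions and real solutions outside the unit ball contribute positive factors. The multiplicity of a real solution is congruent to its local degree modulo $2$, as one sees by passing to a nearby real regular value. So $\Delta(\lambda,w)$ is negative exactly when the map in (3.6) has odd degree on the unit ball. For fixed $w\in W_0$ and large $\lambda$, that degree is $d(w)$.

Expand $\Delta$ in powers of $\lambda$, and let $\mu(w)$ be the highest coefficient that does not vanish identically on $W_0$. Letting $\lambda\to+\infty$, we obtain
$$\operatorname{sign}\mu(w)=(-1)^{d(w)}\quad\text{whenever } w\in W_0,\ \mu(w)\ne0.\tag{3.7}$$

Substitute $t=1/(p_1p_2)$ and $p_3=\sqrt{1-p_1^2-p_2^2}$. For large $M$, the function $(p_1p_2)^{2M}\mu$ is analytic in $(p_1,p_2)$ on a disc about $0$ and is not identically zero. Let $\kappa p_1^ip_2^j$ be its lexicographically least Taylor term.

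Choose $\beta>0$ small, and then $\alpha>0$ sufficiently small. At the four points $(\pm\alpha,\pm\beta)$ the function has the sign of this monomial, so the product of its four values is positive. By (3.5) and (3.7), exactly one of these values is negative. This is a contradiction. □

Finally, the decidable criterion of Proposition 3.3 has no analogue covering all $K$. Let $T\subset\mathbb R^3$ be the tetrahedron with vertices $e_1$, $e_2$, $e_3$ and $-(e_1+e_2+e_3)$.

**Theorem 3.16.** *There is no algorithm which, given $n$ and a quadratic map $G:\mathbb R^n\to\mathbb R^n$ with rational coefficients, decides whether GPVI$(F,G,T\times\{0\})$ has a solution for every polynomial map $F$.*

*Proof.* Take an instance $(Y,B,\psi)$ of Proposition 2.3. Send the vertices of one triangle of $\Sigma$ to three vertices of $T$, and all other vertices to the fourth. This defines a simplicial map $\Sigma\to\partial T$ of degree $\pm1$. Composing with it does not affect extendability, so we may assume that $\psi$ maps into $\partial T$.

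Let $v_1,\dots,v_m$ be the vertices of the barycentric subdivision of $Y$. A set of these vertices spans a simplex exactly when they are pairwise adjacent. A simplex lies in $B$ exactly when its vertices do. Put $w_i:=\psi(v_i)\in\mathbb Q^3$ if $v_i\in B$, and $w_i:=0$ otherwise. Define
$$G(x,z):=\Big(\sum_{i=1}^m x_i^2w_i,\ \ \|x\|^2-1,\ \ \|z\|^2,\ \ (x_ix_j)_{\{i,j\}},\ \ 0,\dots,0\Big).$$
Here $\{i,j\}$ runs over the pairs of distinct nonadjacent vertices. The variables $z$ and the zero components are added to make the system square.

The set $X=G^{-1}(T\times\{0\})$ is compact. The map $\pi(x,0):=\sum x_i^2v_i$ sends it onto $Y$. Taking square roots of barycentric coordinates gives a continuous right inverse $\iota:Y\to X$. Since $0\in\operatorname{int}T$, the set $A:=G^{-1}(\partial T\times\{0\})$ equals $\pi^{-1}(B)$, and $G=\psi\circ\pi$ on $A$.

Suppose that $\psi$ has an extension $\bar\psi:Y\to\partial T$. A close polynomial approximation $F$ of $\bar\psi\circ\pi$ has no zeros on $X$ and satisfies $\langle F,G\rangle>0$ on $A$. As after (3.3), the problem has no solution.

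Conversely, suppose that some $F$ gives no solution. By (3.2) with large $r$, the map $\Phi_1\circ\iota$ sends $Y$ into $\mathbb R^3\setminus\{0\}$, and its restriction to $B$ is homotopic to $\psi$ in that space. Radial projection onto $\partial T$ and the homotopy extension property give an extension of $\psi$.

Thus the problem is solvable for every polynomial $F$ exactly when $\psi$ does not extend. Proposition 2.3 completes the proof. □

## Conclusion

The Hartman–Stampacchia theorem holds for the GPVI over all nonempty compact convex sets exactly when $G$ is proper and has nonzero degree (Theorem 3.10). For a fixed semialgebraic $K$ with $\dim G^{-1}(K)\le\dim K$, the exact condition is essentiality (Theorem 3.9). Beyond that bound, polynomial and continuous solvability can differ, and the general question is undecidable (Theorems 3.15 and 3.16). We do not know whether Theorem 3.9 extends to all closed convex sets with interior points.

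## References

[1] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[2] S.M. Bhatwadekar and R. Sridharan, Zero cycles and the Euler class groups of smooth real affine varieties, *Invent. Math.* 136 (1999) 287–322.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek and U. Wagner, Extendability of continuous maps is undecidable, *Discrete Comput. Geom.* 51 (2014) 24–66.

[5] J.-L. Colliot-Thélène and F. Ischebeck, L'équivalence rationnelle sur les cycles de dimension zéro des variétés algébriques réelles, *C. R. Acad. Sci. Paris* 292 (1981) 723–725.

[6] D. Cox, J. Little and D. O'Shea, *Using Algebraic Geometry*, 2nd ed., Springer, New York, 2005.

[7] F. Facchinei and J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

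[8] P. Franek and M. Krčál, Robust satisfiability of systems of equations, *J. ACM* 62 (2015), Article 26.

[9] E. Giorgieri and M. Väth, A characterization of 0-epi maps with a degree, *J. Funct. Anal.* 187 (2001) 183–199.

[10] M.S. Gowda, Polynomial complementarity problems, *Pac. J. Optim.* 13 (2017) 227–241.

[11] P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations, *Acta Math.* 115 (1966) 271–310.

[12] W. Holsztyński, Universal mappings and fixed point theorems, *Bull. Acad. Polon. Sci.* 15 (1967) 433–438.

[13] L. Ling, C. Ling and H. He, Properties of the solution set of generalized polynomial complementarity problems, *Pac. J. Optim.* 16 (2020) 155–174.

[14] T. Mostowski, Some properties of the ring of Nash functions, *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* (4) 3 (1976) 245–266.

[15] T.V. Nghi, N.N. Tam and V. Tuan-Anh, On generalized polynomial variational inequality. Part 1: Existence of solutions, *Pac. J. Optim.* 17 (2021) 115–132.

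[16] M.A. Noor, General variational inequalities, *Appl. Math. Lett.* 1 (1988) 119–122.

[17] J.S. Pang and J.C. Yao, On a generalization of a normal map and equation, *SIAM J. Control Optim.* 33 (1995) 168–184.

[18] A. Parusiński and Z. Szafraniec, Algebraically constructible functions and signs of polynomials, *Manuscripta Math.* 93 (1997) 443–456.

[19] T.S. Pham and C.H. Nguyen, Complementary problems with polynomial data, arXiv:1908.00332 (2019).

[20] E.H. Spanier, *Algebraic Topology*, McGraw-Hill, New York, 1966.

[21] H. Stichtenoth, *Algebraic Function Fields and Codes*, 2nd ed., Springer, Berlin, 2009.

[22] J. Wang, Z.H. Huang and Y. Xu, Existence and uniqueness of solutions of the generalized polynomial variational inequality, *Optim. Lett.* 14 (2020) 1571–1582.

[23] M.M. Zheng, Z.H. Huang and X.L. Bai, Nonemptiness and compactness of solution sets to weakly homogeneous generalized variational inequalities, *J. Optim. Theory Appl.* 189 (2021) 919–937.
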